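# An elementary proof of asymptotic normality for concordance-assisted learning with a known propensity score

Claude

*Autonomous unpublished manuscript*

**Summary.** Fan, Lu, Song and Zhou (2017) estimated a prescriptive index by maximizing a rank criterion. Their main theorem asserts that the estimator is strongly consistent and asymptotically normal. Existing proofs of such results use the entropy theory of degenerate $U$-processes. We replace that theory by two short inductions on finite sets of vectors, and obtain a self-contained proof that needs no Vapnik–Chervonenkis theory, entropy integral or decoupling. As in the original, the dimension is fixed, the propensity score is known, the weighted response needs only two moments, and the projected criterion is smooth with a non-degenerate maximum in expectation. The printed theorem needs correction. Its smoothness condition and variance must be formed from the weighted response rather than its conditional mean. Derivatives must be taken along the unit sphere, and the baseline model must be smooth in its parameter. We prove the corrected theorem and show that the statement is false or vacuous without these changes.

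*Keywords*: Concordance; Maximal inequality; Prescriptive index; Prune and search; Rank estimation; $U$-process

## 1. Introduction

A prescriptive index is a linear combination of covariates that ranks patients by their expected benefit from treatment. In concordance-assisted learning (CAL), introduced by Fan *et al.* (2017), its coefficients are estimated by maximizing a $U$-statistic of order 2. This criterion is a step function, yet its maximizer converges at rate $n^{1/2}$ to a normal limit. That is the content of their theorem 1, on which their results for the treatment threshold and the value function depend.

The estimator is related to the maximum rank correlation estimator of Han (1987). When the baseline model is fixed, it is the monotone rank estimator of Cavanagh and Sherman (1998) applied to a weighted response. The standard analysis is due to Sherman (1993, 1994). The decomposition of Hoeffding (1948) splits the criterion into a smooth part and a degenerate remainder, and the difficulty is to show that the local increments of the remainder are uniformly $o_p(1/n)$. For this one verifies a Vapnik–Chervonenkis property, converts it into a bound on covering numbers and applies a chaining inequality for degenerate $U$-processes; see also Nolan and Pollard (1987) and Arcones and Giné (1993). Fan *et al.* (2017) obtained their expansion by reference to this argument. It also underlies later work on rank estimators (Fan *et al.*, 2020; Fu *et al.*, 2026), and the recent $U$-process inequalities of Minsker and Yao (2026) likewise use chaining and covering numbers.

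We use a simpler property of linear indices. Given finitely many weighted vectors $\mathbf v$, the space of coefficients $\boldsymbol\beta$ can be split into a bounded number of cells so that, within each cell, the signs of $\boldsymbol\beta'\mathbf v$ are constant for a fixed fraction of the weight. The corresponding terms leave the supremum, and what remains is a smaller problem of the same kind. Induction then gives one maximal inequality, which yields consistency, controls the degenerate remainder and removes the effect of estimating the baseline model.

The geometric property is a weighted form of the prune-and-search principle of Megiddo (1984); stronger partitions were constructed by Yao and Yao (1985) and Chazelle and Friedman (1990). We prove it by taking a median of three. The second induction is modelled on the bisection proof of maximal inequalities for partial sums (Móricz, 1976). Our contribution is to combine these ideas in place of the entropy argument, which we have not seen done. We retain from Sherman's analysis the use of Hoeffding's decomposition, symmetrization and the final comparison with a quadratic.

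Section 2 states the conditions, the theorem and the maximal inequality. Section 3 gives examples that show why the printed theorem must be corrected, and Section 4 discusses the scope of the method. Appendix A contains the complete proof.

## 2. The estimator and its asymptotic properties

### 2.1. *Notation and concordance-assisted learning*

Let $Z_i=(Y_i,\mathbf X_i,A_i)$, $i=1,\ldots,n$, be independent copies of $Z=(Y,\mathbf X,A)$. Here $Y$ is the response, $\mathbf X\in\mathbb R^p$ is the covariate vector, with $p\geqslant2$ fixed, and $A\in\{0,1\}$ is the treatment. Write $\pi(\mathbf x)=P(A=1|\mathbf X=\mathbf x)$, and let $\nu(\mathbf x,\boldsymbol\theta)$ be a working model for the baseline mean. Define the weight and the weighted response by

$$\omega=\frac{A-\pi(\mathbf X)}{\pi(\mathbf X)\{1-\pi(\mathbf X)\}},\qquad W(\boldsymbol\theta)=\omega\{Y-\nu(\mathbf X,\boldsymbol\theta)\}.$$

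Then $E(\omega|\mathbf X)=0$ and, whether or not the working model is correct,

$$E\{W(\boldsymbol\theta)|\mathbf X\}=D(\mathbf X)\equiv E(Y|\mathbf X,A=1)-E(Y|\mathbf X,A=0).$$

The concordance function and its sample version are

$$C(\boldsymbol\beta)=E[\{D(\mathbf X_1)-D(\mathbf X_2)\}I(\boldsymbol\beta'\mathbf X_1>\boldsymbol\beta'\mathbf X_2)],$$

$$\hat C_n(\boldsymbol\beta,\boldsymbol\theta)=\frac1{n(n-1)}\sum_{i\ne j}\{W_i(\boldsymbol\theta)-W_j(\boldsymbol\theta)\}I(\boldsymbol\beta'\mathbf X_i>\boldsymbol\beta'\mathbf X_j).$$

Both are unchanged when $\boldsymbol\beta$ is multiplied by a positive number. Given an estimator $\hat{\boldsymbol\theta}$, which may use the same data, the CAL estimator $\hat{\boldsymbol\beta}$ is any measurable maximizer of $\hat C_n(\boldsymbol\beta,\hat{\boldsymbol\theta})$ over $\|\boldsymbol\beta\|=1$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L_q$-norm of a random variable. All functions are Borel and the probability space is complete, so the suprema below are measurable.

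### 2.2. *Conditions and main theorem*

Let $\boldsymbol\theta^*$ and $\boldsymbol\beta^*$ be as in conditions 2 and 3 below. Put $W=W(\boldsymbol\theta^*)$, denote its value at $z=(y,\mathbf x,a)$ by $w$, and define

$$\varrho(\boldsymbol\beta,z)=E\{(w-W)I(\boldsymbol\beta'\mathbf x>\boldsymbol\beta'\mathbf X)\}+E\{(W-w)I(\boldsymbol\beta'\mathbf X>\boldsymbol\beta'\mathbf x)\}.\tag{1}$$

Let $B$ be a $p\times(p-1)$ matrix whose columns are orthonormal and orthogonal to $\boldsymbol\beta^*$.

*Condition 1.* The function $\pi$ is known and takes values in $(0,1)$.

*Condition 2.*

(a) For some fixed $\boldsymbol\theta^*$, we have $\hat{\boldsymbol\theta}\to\boldsymbol\theta^*$ almost surely and $\hat{\boldsymbol\theta}-\boldsymbol\theta^*=O_p(n^{-1/2})$.

(b) There are functions $\dot\nu$ and $\psi$, with $E\|\omega\dot\nu(\mathbf X)\|^2<\infty$ and $E\{|\omega|\psi(\mathbf X)\}<\infty$, such that, for $\boldsymbol\theta$ in a neighbourhood of $\boldsymbol\theta^*$,

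$$|\nu(\mathbf x,\boldsymbol\theta)-\nu(\mathbf x,\boldsymbol\theta^*)-\dot\nu(\mathbf x)'(\boldsymbol\theta-\boldsymbol\theta^*)|\leqslant\psi(\mathbf x)\|\boldsymbol\theta-\boldsymbol\theta^*\|^2.$$

*Condition 3.* There is a unit vector $\boldsymbol\beta^*$ such that, for every $\delta>0$,

$$\sup\{C(\boldsymbol\beta):\|\boldsymbol\beta\|=1,\ \|\boldsymbol\beta-\boldsymbol\beta^*\|\geqslant\delta\}<C(\boldsymbol\beta^*).$$

*Condition 4.* The distribution of $\boldsymbol\beta^{*\prime}\mathbf X$ has no atoms, and $E(W^2)<\infty$.

*Condition 5.*

(a) On a fixed ball about $0$, the function $\mathbf t\mapsto\varrho(\boldsymbol\beta^*+B\mathbf t,z)$ is twice differentiable. Denote its gradient at $0$ by $g(z)$ and its Hessian by $H(\mathbf t,z)$.

(b) On this ball, $\|H(\mathbf t,z)-H(0,z)\|\leqslant\Upsilon(z)\|\mathbf t\|$, where $E\Upsilon(Z)<\infty$.

(c) $E\|g(Z)\|^2<\infty$ and $E\|H(0,Z)\|<\infty$.

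(d) The matrix $V=\frac12E\{H(0,Z)\}$ is negative definite.

The numbering follows Fan *et al.* (2017). Conditions 1 and 2(a) are theirs, and condition 4 is weaker than theirs. Condition 3 also follows from their assumptions. Indeed, their condition 5(a) and dominated convergence make $C$ continuous on the unit sphere, so its unique maximum is well separated.

There are three corrections. First, derivatives are taken in the $p-1$ directions tangent to the sphere, as in Peng *et al.* (2026). By scale invariance the second derivative in the direction $\boldsymbol\beta^*$ is zero, so the $p\times p$ Hessian of the printed condition 5(d) is never negative definite.

Second, condition 2(b) states regularity that the original proof uses without listing it. That proof expands the criterion to second order in $\boldsymbol\theta$ and requires a square integrable envelope near $\boldsymbol\theta^*$. For a constant or linear working model, $\psi=0$ and the condition asks only that $W(\boldsymbol\theta)$ be square integrable near $\boldsymbol\theta^*$.

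Third, the printed condition 5 and variance use expression (1) with $D(\mathbf x)$ in place of $w$. This omits the noise in the response. Expression (1) is the actual projection of the kernel, as used by Sherman (1993) and Cavanagh and Sherman (1998). Section 3 shows that the printed version gives the wrong variance and does not even guarantee the rate $n^{1/2}$.

*Theorem 1.* As $n\to\infty$:

(a) under conditions 1–4, $\hat{\boldsymbol\beta}\to\boldsymbol\beta^*$ almost surely;

(b) under conditions 1–5,

$$n^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)=-BV^{-1}n^{-1/2}\sum_{i=1}^ng(Z_i)+o_p(1)\to N(0,\boldsymbol\Sigma)$$

in distribution, where $\boldsymbol\Sigma=BV^{-1}\Delta V^{-1}B'$ and $\Delta=E\{g(Z)g(Z)'\}$.

### 2.3. *A maximal inequality for linear indices*

Call a vector $\mathbf v\in\mathbb R^p$ *frozen* on a set $\Gamma\subseteq\mathbb R^p$ if $\operatorname{sgn}(\boldsymbol\beta'\mathbf v)\in\{-1,0,1\}$ is the same for all $\boldsymbol\beta\in\Gamma$.

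*Lemma 1.* There are constants $M<\infty$ and $c\in(0,1]$, depending only on $p$, with the following property. For any random vector $\mathbf v\in\mathbb R^p$ with finitely many values, $\mathbb R^p$ can be partitioned into at most $M$ non-random cells $\Gamma$, each satisfying $P(\mathbf v\text{ is frozen on }\Gamma)\geqslant c$.

*Lemma 2.* Let $\epsilon_1,\ldots,\epsilon_n$ be independent and uniform on $\{-1,1\}$. Let $\chi_1,\ldots,\chi_m$ be distinct monomials of the form $\epsilon_i$ or $\epsilon_i\epsilon_j$ with $i<j$. There is a constant $K$, depending only on $p$, such that, for all $a_k\in\mathbb R$ and $\mathbf v_k\in\mathbb R^p$,

$$\Big\|\sup_{\boldsymbol\beta\in\mathbb R^p}\Big|\sum_{k=1}^ma_k\chi_kI(\boldsymbol\beta'\mathbf v_k>0)\Big|\Big\|_2\leqslant K\Big(\sum_{k=1}^ma_k^2\Big)^{1/2}.$$

To apply this inequality, let $\lambda(z_1,z_2)$ be a pair weight with $\|\lambda\|_2^2=E\{\lambda(Z_1,Z_2)^2\}<\infty$. Define

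$$f_{\boldsymbol\beta}(z_1,z_2)=\lambda(z_1,z_2)I(\boldsymbol\beta'\mathbf x_1>\boldsymbol\beta'\mathbf x_2),\qquad U_n^\lambda(\boldsymbol\beta)=\frac1{n(n-1)}\sum_{i\ne j}f_{\boldsymbol\beta}(Z_i,Z_j).$$

Let $U^\lambda(\boldsymbol\beta)=Ef_{\boldsymbol\beta}(Z_1,Z_2)$ and $\varrho^\lambda(\boldsymbol\beta,z)=Ef_{\boldsymbol\beta}(z,Z)+Ef_{\boldsymbol\beta}(Z,z)$. Hoeffding's decomposition, which defines $R_n^\lambda$, is

$$U_n^\lambda=U^\lambda+L_n^\lambda+R_n^\lambda,\qquad L_n^\lambda(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\varrho^\lambda(\boldsymbol\beta,Z_i)-2U^\lambda(\boldsymbol\beta).\tag{2}$$

*Lemma 3.* Suppose that $\|\lambda\|_2<\infty$.

(a) For $n\geqslant2$,

$$\Big\|\sup_{\boldsymbol\beta}|L_n^\lambda(\boldsymbol\beta)|\Big\|_2\leqslant\frac{4K\|\lambda\|_2}{n^{1/2}},\qquad\Big\|\sup_{\boldsymbol\beta}|R_n^\lambda(\boldsymbol\beta)|\Big\|_2\leqslant\frac{8K\|\lambda\|_2}{n}.$$

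(b) If $\boldsymbol\beta^{*\prime}\mathbf X$ has no atoms then, for any random sequence $\boldsymbol\beta_n\to\boldsymbol\beta^*$ in probability,

$$L_n^\lambda(\boldsymbol\beta_n)-L_n^\lambda(\boldsymbol\beta^*)=o_p(n^{-1/2}),\qquad R_n^\lambda(\boldsymbol\beta_n)-R_n^\lambda(\boldsymbol\beta^*)=o_p(n^{-1}).$$

The three lemmas and theorem 1 are proved in Appendix A.

## 3. Examples

This section justifies the second and third corrections and is not used in the proof. Let $\mathbf X=(X^{(1)},X^{(2)})'$ be standard bivariate normal, and let $A$ be Bernoulli$(\frac12)$ and independent of $(\mathbf X,\zeta)$, where $E(\zeta^2)<\infty$. Take $\nu\equiv0$ and

$$Y=(A-\tfrac12)X^{(1)}+\tfrac12\zeta.$$

Then $W=X^{(1)}+(2A-1)\zeta$ and $D(\mathbf X)=X^{(1)}$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. For unit $\boldsymbol\beta$, conditioning on $\boldsymbol\beta'\mathbf X$ gives

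$$\varrho(\boldsymbol\beta,z)=w\{2\Phi(\boldsymbol\beta'\mathbf x)-1\}+2\beta_1\phi(\boldsymbol\beta'\mathbf x),\qquad C(\boldsymbol\beta)=2^{1/2}\phi(0)\beta_1.$$

Hence $\boldsymbol\beta^*=(1,0)'$ and, with $B=(0,1)'$,

$$V=-2^{1/2}\phi(0),\qquad g(z)=2(w-x^{(1)})\phi(x^{(1)})x^{(2)}.$$

On the sphere, the derivatives of $\varrho$ up to order 3 are bounded by a multiple of $(1+|w|)(1+\|\mathbf x\|^3)$, which is integrable. Thus conditions 1–5 hold whenever $E\{g(Z)^2\}<\infty$. Replacing $w$ by $D(\mathbf x)=x^{(1)}$ makes the gradient vanish. The printed conditions, read along the sphere, therefore hold for every such $\zeta$, and the printed variance is 0.

*Case I (variance).* Let $\zeta$ be standard normal and independent of $\mathbf X$. Then $\Delta=4\phi(0)^2/\sqrt3$, and theorem 1 gives $n^{1/2}\hat\beta_2\to N(0,2/\sqrt3)$. The printed variance is therefore incorrect.

*Case II (rate).* Multiply the $\zeta$ of case I by $s(X^{(2)})$, where $s(x)^2=1/\{(1+x^2)\phi(x)\}$. Then $E(\zeta^2)<\infty$, whereas $g(Z)$ is symmetric and integrable with infinite variance. Equation (7) of Appendix A needs only integrability of $g$. It shows that tightness of $n^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)$ would imply tightness of $n^{-1/2}\sum_ig(Z_i)$. However, by symmetry, for all $x,T>0$,

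$$P\Big\{\Big|\sum_ig(Z_i)\Big|>xn^{1/2}\Big\}\geqslant\frac12P\Big[\Big|\sum_ig(Z_i)I\{|g(Z_i)|\leqslant T\}\Big|>xn^{1/2}\Big].$$

By the central limit theorem, the right-hand side tends to $\frac12$ as $n\to\infty$ and then $T\to\infty$. So the estimator is not $n^{1/2}$-consistent, and condition 5 must be changed together with the variance.

*Case III (baseline model).* In case I, take $\nu(\mathbf x,\theta)=I(\theta\ne0)$, $\theta^*=0$ and $\hat\theta=1/n$. Every condition except 2(b) holds. The estimator is the one obtained with $\nu\equiv0$ and with $\zeta-2$ in place of $\zeta$, so its limiting variance is $10/\sqrt3$ rather than $2/\sqrt3$. Some regularity in $\boldsymbol\theta$ is therefore needed.

## 4. Discussion

All the uniformity in the proof comes from lemmas 1 and 2, which concern finitely many vectors and signs. If unrolled, the induction in lemma 2 works through successive scales, as chaining does. It is simpler because it needs no relation between the number of cells and their accuracy. Any finite $M$ and any positive $c$ suffice, since a high enough moment absorbs $M$.

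The price is a constant $K$ that grows very quickly with $p$. This does not affect theorem 1, but entropy methods remain preferable when the dimension increases with $n$ or the index is not linear in its parameters. Within its scope, lemma 3 allows any square integrable pair weight. It thus also supplies the remainder bound for the estimators of Han (1987) and, under second moments, of Cavanagh and Sherman (1998).

We have treated only theorem 1 of Fan *et al.* (2017). Their induced smoothing variance estimator is built from the weighted responses rather than from $D$, so it has the form of the corrected variance. The error in the printed formula is therefore compatible with the good coverage that they reported.

## Appendix A

### A.1. *Proof of lemma 1*

We use induction on $p$. For $p=1$, take the two open half-lines and $\{0\}$, with $c=1$. Suppose that $M$ and $c$ work in dimension $p-1$.

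The zero vector is frozen on every set, so by conditioning we may assume that $\mathbf v\ne0$. Since $\mathbf v$ has finitely many values, we may rotate the axes so that its last co-ordinate never vanishes. Multiplication by a non-zero scalar does not affect whether a vector is frozen, so we may take $\mathbf v=(-\mathbf u',1)'$. Writing $\boldsymbol\beta=(\boldsymbol\gamma',\eta)'$, we have $\boldsymbol\beta'\mathbf v=\eta-\boldsymbol\gamma'\mathbf u$.

Let $\mathbf u_1,\mathbf u_2,\mathbf u_3$ be independent copies of $\mathbf u$. Partition $\mathbb R^{p-1}$ by applying the induction hypothesis to $\mathbf u_1-\mathbf u_2$. Refine each cell by applying it to the conditional law of $\mathbf u_2-\mathbf u_3$, given that $\mathbf u_1-\mathbf u_2$ is frozen on that cell. Refine once more with $\mathbf u_1-\mathbf u_3$, given that both earlier differences are frozen. A frozen vector stays frozen on subsets. We thus obtain at most $M^3$ non-empty cells, on each of which all three differences are frozen with probability at least $c^3$.

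Fix such a cell $\Gamma$. Write $\mathbf a\preceq\mathbf b$ if $\mathbf b-\mathbf a$ is frozen on $\Gamma$ with sign 0 or 1. When all three differences are frozen, the three points can be sorted by $\preceq$. By exchangeability,

$$P(\mathbf u_1\preceq\mathbf u_2\preceq\mathbf u_3)\geqslant c^3/6.$$

Conditioning on the middle point $\mathbf u_2$, we find a fixed $\mathbf a$ with $P(\mathbf u\preceq\mathbf a)\,P(\mathbf a\preceq\mathbf u)\geqslant c^3/6$. Each factor is then at least $c^3/6$.

Split $\Gamma\times\mathbb R$ into three cells according to the sign of $\eta-\boldsymbol\gamma'\mathbf a$, and note that

$$\boldsymbol\beta'\mathbf v=(\eta-\boldsymbol\gamma'\mathbf a)+\boldsymbol\gamma'(\mathbf a-\mathbf u).$$

On the cells with sign 0 or 1, $\mathbf v$ is frozen whenever $\mathbf u\preceq\mathbf a$. On the cell with sign $-1$, it is frozen whenever $\mathbf a\preceq\mathbf u$. Hence $3M^3$ and $c^3/6$ work in dimension $p$. $\square$

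### A.2. *Proof of lemma 2*

We need a special case of the moment inequality of Bonami (1970): if $f$ is a polynomial of degree at most 2 in the signs and $q\geqslant2$ is a power of 2, then

$$\|f\|_q\leqslant q^2\|f\|_2.\tag{3}$$

For completeness we recall the standard proof (O'Donnell, 2014, chapter 9). A polynomial $h$ of degree at most $d$ satisfies $Eh^4\leqslant9^d(Eh^2)^2$. To see this, write $h=h_0+\epsilon_nh_1$, where $h_0$ and $h_1$ are free of $\epsilon_n$ and have degrees at most $d$ and $d-1$. Induction on $n$ and the Cauchy–Schwarz inequality give

$$Eh^4=Eh_0^4+6E(h_0^2h_1^2)+Eh_1^4\leqslant9^d(Eh_0^2+Eh_1^2)^2=9^d(Eh^2)^2.$$

Taking $h=f^k$ gives $\|f\|_{4k}\leqslant3\|f\|_{2k}$, and iteration gives inequality (3).

Now take $M$ and $c$ from lemma 1. Choose a power of 2, $q\geqslant2$, so large that $M^{1/q}(1-c)^{1/2}<1$, and define $K>0$ by

$$K=M^{1/q}\{q^2+K(1-c)^{1/2}\}.$$

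We prove the lemma with the larger norm $\|\cdot\|_q$ on the left, by induction on $m$. The empty sum and the zero sum are trivial, so assume by scaling that $\sum_ka_k^2=1$. Apply lemma 1 to the distribution that puts mass $a_k^2$ at $\mathbf v_k$.

Fix a cell $\Gamma$ and let $J$ be the set of $k$ for which $\mathbf v_k$ is frozen on $\Gamma$. Then $\sum_{k\in J}a_k^2\geqslant c$. The terms with $k\in J$ add up to the same polynomial for every $\boldsymbol\beta\in\Gamma$. Its $L_2$-norm is at most 1 because the $\chi_k$ are orthonormal, so its $L_q$-norm is at most $q^2$. There are fewer than $m$ other terms, and their squared coefficients sum to at most $1-c$. By the induction hypothesis,

$$\Big\|\sup_{\boldsymbol\beta\in\Gamma}\Big|\sum_ka_k\chi_kI(\boldsymbol\beta'\mathbf v_k>0)\Big|\Big\|_q\leqslant q^2+K(1-c)^{1/2}.$$

Summing $q$th powers over the cells bounds the $L_q$-norm of the supremum over $\mathbb R^p$ by $M^{1/q}\{q^2+K(1-c)^{1/2}\}=K$. $\square$

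### A.3. *Proof of lemma 3*

(a) Write $Z_i^{+1}=Z_i$, and let $Z_0,Z_1^{-1},\ldots,Z_n^{-1}$ be further independent copies of $Z$. Integrating out the new variables shows that $nL_n^\lambda(\boldsymbol\beta)$ and $n(n-1)R_n^\lambda(\boldsymbol\beta)$ are the conditional expectations, given the data, of

$$\sum_i\sum_{s=\pm1}s\{f_{\boldsymbol\beta}(Z_i^s,Z_0)+f_{\boldsymbol\beta}(Z_0,Z_i^s)\}\qquad\text{and}\qquad\sum_{i\ne j}\sum_{r,s=\pm1}rs\,f_{\boldsymbol\beta}(Z_i^r,Z_j^s)$$

respectively. By Jensen's inequality it suffices to bound the suprema of these two sums.

Take independent signs $\epsilon_i$, and exchange $Z_i^{+1}$ with $Z_i^{-1}$ whenever $\epsilon_i=-1$. This preserves the joint law. It multiplies the $i$th term of the first sum by $\epsilon_i$, and the $(i,j)$th term of the second by $\epsilon_i\epsilon_j$.

Condition on all the $Z$-variables. The first sum splits into four sums of the form in lemma 2, with $n$ terms each. The second splits into eight, with $n(n-1)/2$ terms each, according to $r$, $s$ and whether $i<j$. Every coefficient is $\pm\lambda$ evaluated at two independent copies of $Z$. Applying lemma 2 and then averaging its square over the $Z$-variables gives the $L_2$-bounds

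$$4Kn^{1/2}\|\lambda\|_2\qquad\text{and}\qquad8K\{n(n-1)/2\}^{1/2}\|\lambda\|_2.$$

Division by $n$ and $n(n-1)$ proves part (a).

(b) Put

$$I_\delta(z_1,z_2)=I\{|\boldsymbol\beta^{*\prime}(\mathbf x_1-\mathbf x_2)|\leqslant\delta\|\mathbf x_1-\mathbf x_2\|\}.$$

If $\|\boldsymbol\beta-\boldsymbol\beta^*\|\leqslant\delta$, then $\boldsymbol\beta$ and $\boldsymbol\beta^*$ order every pair with $I_\delta=0$ in the same way. Hence $f_{\boldsymbol\beta}-f_{\boldsymbol\beta^*}$ is unchanged when $\lambda$ is replaced by $\lambda I_\delta$, and so are the increments of $L_n^\lambda$ and $R_n^\lambda$. By part (a) and Markov's inequality, for every $x>0$,

$$P\{n|R_n^\lambda(\boldsymbol\beta_n)-R_n^\lambda(\boldsymbol\beta^*)|>x\}\leqslant P(\|\boldsymbol\beta_n-\boldsymbol\beta^*\|>\delta)+16K\|\lambda I_\delta\|_2/x.$$

Since $\boldsymbol\beta^{*\prime}\mathbf X$ has no atoms, $I_\delta(Z_1,Z_2)\to0$ almost surely as $\delta\downarrow0$, and so $\|\lambda I_\delta\|_2\to0$ by dominated convergence. Let $n\to\infty$ and then $\delta\downarrow0$. The same argument applies to $n^{1/2}L_n^\lambda$. $\square$

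### A.4. *Proof of theorem 1*

Define the pair weights

$$\Lambda=W_1-W_2,\qquad\dot\Lambda=\omega_2\dot\nu(\mathbf X_2)-\omega_1\dot\nu(\mathbf X_1),\qquad\Psi=|\omega_1|\psi(\mathbf X_1)+|\omega_2|\psi(\mathbf X_2).$$

The first two are square integrable and the third is integrable; we treat $\dot\Lambda$ co-ordinatewise. We have $U^\Lambda=C$ and $\varrho^\Lambda=\varrho$. Also $U^{\dot\Lambda}=0$, because $E(\omega|\mathbf X)=0$. By condition 2, almost surely for all large $n$,

$$\hat C_n(\boldsymbol\beta,\hat{\boldsymbol\theta})=U_n^\Lambda(\boldsymbol\beta)+(\hat{\boldsymbol\theta}-\boldsymbol\theta^*)'U_n^{\dot\Lambda}(\boldsymbol\beta)+\frac1{n(n-1)}\sum_{i\ne j}e_{ij}I(\boldsymbol\beta'\mathbf X_i>\boldsymbol\beta'\mathbf X_j),\tag{4}$$

where $e_{ij}$ does not depend on $\boldsymbol\beta$ and $|e_{ij}|\leqslant\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|^2\Psi(Z_i,Z_j)$.

*Consistency.* Bound the indicators by 1. The strong law for the averages of $\|\omega_i\dot\nu(\mathbf X_i)\|$ and $|\omega_i|\psi(\mathbf X_i)$ shows that the last two terms of equation (4) tend to 0 almost surely, uniformly in $\boldsymbol\beta$.

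Let $S_n=\sup_{\boldsymbol\beta}|U_n^\Lambda(\boldsymbol\beta)-C(\boldsymbol\beta)|$. Lemma 3(a) gives $ES_n^2=O(1/n)$, so $\sum_mES_{m^2}^2<\infty$ and $S_{m^2}\to0$ almost surely. We fill the gaps between squares in the usual way. For $k=m^2\leqslant n<(m+1)^2$,

$$\sup_{\boldsymbol\beta}|n(n-1)U_n^\Lambda(\boldsymbol\beta)-k(k-1)U_k^\Lambda(\boldsymbol\beta)|\leqslant T_n-T_k,\qquad T_n=2(n-1)\sum_{i=1}^n|W_i|.$$

Since $T_n/n^2\to2E|W|$ and $k/n\to1$, this bound is $o(n^2)$ almost surely. As $C$ is bounded, $S_n\to0$ almost surely. Therefore, almost surely,

$$0\leqslant C(\boldsymbol\beta^*)-C(\hat{\boldsymbol\beta})\leqslant2\sup_{\boldsymbol\beta}|\hat C_n(\boldsymbol\beta,\hat{\boldsymbol\theta})-C(\boldsymbol\beta)|\to0,$$

and condition 3 gives part (a).

*Quadratic expansion.* Let $\mathbf t_n\to0$ in probability be any random sequence, and put $\boldsymbol\beta_n=\boldsymbol\beta^*+B\mathbf t_n$. Consider the increment of each term of equation (4) from $\boldsymbol\beta^*$ to $\boldsymbol\beta_n$.

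By lemma 3(b) and $U^{\dot\Lambda}=0$, the increment of the second term is $O_p(n^{-1/2})\,o_p(n^{-1/2})=o_p(1/n)$.

When $\|\mathbf t_n\|\leqslant\delta$, the increment of the third term is bounded by $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|^2$ times the average of $\Psi I_\delta$ over all pairs. This average has mean $E(\Psi I_\delta)$, which tends to 0 with $\delta$. By Markov's inequality, this increment is also $o_p(1/n)$.

For the first term we use decomposition (2) and lemma 3(b). Altogether,

$$\begin{aligned}\hat C_n(\boldsymbol\beta_n,\hat{\boldsymbol\theta})-\hat C_n(\boldsymbol\beta^*,\hat{\boldsymbol\theta})={}&\frac1n\sum_{i=1}^n\{\varrho(\boldsymbol\beta_n,Z_i)-\varrho(\boldsymbol\beta^*,Z_i)\}\\&-\{C(\boldsymbol\beta_n)-C(\boldsymbol\beta^*)\}+o_p(1/n).\end{aligned}\tag{5}$$

By condition 5 and Taylor's theorem, for small $\mathbf t$,

$$|\varrho(\boldsymbol\beta^*+B\mathbf t,z)-\varrho(\boldsymbol\beta^*,z)-\mathbf t'g(z)-\tfrac12\mathbf t'H(0,z)\mathbf t|\leqslant\Upsilon(z)\|\mathbf t\|^3.$$

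Taking expectations and using $E\varrho(\boldsymbol\beta,Z)=2C(\boldsymbol\beta)$, we obtain

$$C(\boldsymbol\beta^*+B\mathbf t)-C(\boldsymbol\beta^*)=\tfrac12\mathbf t'Eg(Z)+\tfrac12\mathbf t'V\mathbf t+O(\|\mathbf t\|^3).$$

The left-hand side is maximal at $\mathbf t=0$, so $Eg(Z)=0$. Put $\bar g=n^{-1}\sum_ig(Z_i)$. By the law of large numbers for $H(0,Z_i)$ and $\Upsilon(Z_i)$, the average in equation (5) equals $\mathbf t_n'\bar g+\mathbf t_n'V\mathbf t_n+o_p(\|\mathbf t_n\|^2)$. Hence

$$\hat C_n(\boldsymbol\beta^*+B\mathbf t_n,\hat{\boldsymbol\theta})-\hat C_n(\boldsymbol\beta^*,\hat{\boldsymbol\theta})=\mathbf t_n'\bar g+\tfrac12\mathbf t_n'V\mathbf t_n+o_p(\|\mathbf t_n\|^2+1/n).\tag{6}$$

*Limiting distribution.* By part (a), $\boldsymbol\beta^{*\prime}\hat{\boldsymbol\beta}>0$ for all large $n$. Then $\hat{\boldsymbol\beta}$ is a positive multiple of $\boldsymbol\beta^*+B\hat{\mathbf t}$, where $\hat{\mathbf t}=B'\hat{\boldsymbol\beta}/(\boldsymbol\beta^{*\prime}\hat{\boldsymbol\beta})\to0$. The quadratic in equation (6) is maximized at $\tilde{\mathbf t}=-V^{-1}\bar g$, which also tends to 0. Apply equation (6) to both sequences and subtract. Since $\hat{\boldsymbol\beta}$ maximizes the scale invariant criterion,

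$$0\leqslant\tfrac12(\hat{\mathbf t}-\tilde{\mathbf t})'V(\hat{\mathbf t}-\tilde{\mathbf t})+o_p(\|\hat{\mathbf t}\|^2+\|\tilde{\mathbf t}\|^2+1/n).$$

As $V$ is negative definite and $\|\hat{\mathbf t}\|^2\leqslant2\|\hat{\mathbf t}-\tilde{\mathbf t}\|^2+2\|\tilde{\mathbf t}\|^2$, it follows that

$$\hat{\mathbf t}-\tilde{\mathbf t}=o_p(\|\tilde{\mathbf t}\|+n^{-1/2}).\tag{7}$$

So far we have used only the first moment of $g$. By condition 5(c) and the central limit theorem, $n^{1/2}\tilde{\mathbf t}\to N(0,V^{-1}\Delta V^{-1})$ in distribution, so equation (7) gives $\hat{\mathbf t}=\tilde{\mathbf t}+o_p(n^{-1/2})$. Finally,

$$\hat{\boldsymbol\beta}=\frac{\boldsymbol\beta^*+B\hat{\mathbf t}}{(1+\|\hat{\mathbf t}\|^2)^{1/2}}=\boldsymbol\beta^*-BV^{-1}\bar g+o_p(n^{-1/2}),$$

which proves part (b). $\square$
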